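\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\Locks}{\mathbb{L}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\done}{\mathit{done}}
\newcommand{\out}{\mathit{out}}
\newcommand{\blk}[1]{\langle #1\rangle}

\title{Model-Checking Dynamic Pushdown Networks with Locks and Relay-Free Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dynamic pushdown networks with locks (L-DPNs) model recursive threads that create other threads and share a finite set of locks. Song and Touili proved that single-indexed LTL model-checking is decidable for L-DPNs with nested locks, and left open the cases of bounded lock chains and of contextual locking. We prove decidability in both cases. More generally, model-checking from a given initial configuration is decidable, for all regular properties of execution trees and with regular valuations, whenever the created threads are \emph{relay-free}: they do not lock hand over hand all along a cycle of recursive calls or of the matching returns. This condition is decidable and covers all three disciplines. The initial thread is unrestricted. For single-indexed LTL, we also show that the problem is 2EXPSPACE-complete when all threads are finite-state, and in 3EXPSPACE when all threads use contextual locking.
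\end{abstract}

\section{Introduction}
Recursion, thread creation and locking occur together in many concurrent programs. Dynamic pushdown networks (DPNs) \cite{BMT05} capture the first two features: every thread is an instance of a pushdown system, and a step may start a new instance. L-DPNs \cite{LMW09} add a finite set of shared locks. Some restriction is then needed, since reachability is undecidable for two recursive threads that use locks freely \cite{KIG05}.

The usual restriction is that locks are nested. Under it, Song and Touili \cite{ST16} decide single-indexed LTL formulas $\bigwedge f_i$, where $f_i$ constrains every instance of the $i$-th pushdown system. Mascle, Muscholl and Walukiewicz \cite{MMW23} later treated all regular properties of execution trees, even with lock creation, again for nested locks. Two other disciplines have been studied: bounded lock chains \cite{Kah09} and contextual locking \cite{BCMV13}. With thread creation, reachability is known to be decidable under contextual locking \cite{LMSW13}. Single-indexed LTL for these two disciplines is left open in \cite{ST16}.

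In this work, we replace nesting by a much weaker condition. Call a piece of a thread's run a \emph{relay} if at each moment the thread holds a lock that it does not hold during the whole piece. Hand-over-hand locking is the typical example. A thread is \emph{relay-free} if, whenever a returning call contains another call with the same entry and exit data, neither the way down to the inner call nor the way back from it is a relay. We prove the following.
\begin{itemize}
\item If the dynamically created threads are relay-free, model-checking from a given initial configuration is decidable for all regular properties of execution trees, with regular valuations (Theorem~\ref{thm:main}). This covers single-indexed LTL, its negation, and strong process fairness. The initial thread may combine recursion and locks in any way.
\item Nested locks, bounded lock chains, contextual locking, and arbitrary locking with a bounded stack are all relay-free (Proposition~\ref{prop:classes}). So both cases left open in \cite{ST16} are decidable, and different threads may follow different disciplines.
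\item Single-indexed LTL model-checking is 2EXPSPACE-complete if all threads are finite-state. If all threads use contextual locking, it is 2EXPSPACE-hard and in 3EXPSPACE. Each bound drops by one exponential for formulas $f_i$ of bounded size and simple valuations (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

The algorithm of \cite{ST16} removes the locks by a product with acquisition structures and returns finite automata for the set of all satisfying initial configurations. That set is not regular in our setting (Remark~\ref{rem:limits}), because one thread can limit how many others get past it. We therefore take another route. First, we show that a relay-free thread never needs deeply nested returning calls: such a call can be replaced by a shallow one that holds no more locks at any moment. This rests on a well-quasi-order on suitable abstractions of calls. Second, we show that counting threads matters only during a finite prefix of a run, after which every waiting thread can be served by an opportunity that recurs forever. The prefix is found by a query to a vector addition system, with a stack if the initial thread is unrestricted. Only in that case do we use the recent theorem of Guttenberg, Keskin and Meyer \cite{GKM25}.

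\medskip\noindent
{\bf Outline.} Section~\ref{sec:prel} introduces the model and relay-freeness, gives an example, and states the results that we use. Section~\ref{sec:mc} contains the decision procedure and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:rel} compares with earlier work.

\section{Preliminaries}
\label{sec:prel}

\subsection{LTL and Tree Automata}
We use LTL over a finite set $AP$ of atomic propositions, with the usual semantics on $\omega$-words. Every formula has an equivalent B\"uchi automaton of exponential size \cite{VW86}.

Our trees are finite or infinite and are labelled over a finite alphabet. A node has at most one left and one right child. An infinite sequence of \emph{priorities}, taken from a finite set of natural numbers, is \emph{even} if the largest priority occurring infinitely often is even. A (nondeterministic) \emph{parity tree automaton} has a priority for each state. It accepts a tree if the nodes can be given states that respect the initial state and the transitions, including those for leaves, so that every infinite branch is even. These automata express all monadic second-order properties of trees \cite{Rab69}.

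\subsection{Dynamic Pushdown Networks with Locks}
\begin{definition}
An \emph{L-DPN} $\MM$ consists of a finite set $\Locks$ of locks and of systems $\PP_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le n$, with disjoint finite sets $P_i$ of control locations and finite stack alphabets $\Gamma_i$. The finite set $\Delta_i$ contains rules
\[
p\gamma\stackrel{a}{\hookrightarrow}p'\omega
\qquad\text{and}\qquad
p\gamma\stackrel{a}{\hookrightarrow}p'\omega\rhd p''\omega'',
\]
where $p,p'\in P_i$, $\gamma\in\Gamma_i$, $\omega\in\Gamma_i^*$, $p''\omega''\in P_j\Gamma_j^*$ for some $j$, and the action $a$ is $\tau$, $\acq(l)$ or $\rel(l)$ with $l\in\Locks$.
\end{definition}

Let $k=|\Locks|$, $P=\bigcup P_i$ and $\Gamma=\bigcup\Gamma_i$. We assume $|\omega|\le2$, which can be achieved without adding steps by using short words as stack symbols. A rule is a \emph{push} if $|\omega|=2$ and a \emph{pop} if $|\omega|=0$.

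A \emph{local configuration} is a pair $(pw,L)$, where $w$ is the stack and the \emph{lock set} $L$ contains the locks held. The \emph{head} of $(p\gamma w,L)$ is $(p,\gamma,L)$. A rule as above leads from $(p\gamma w,L)$ to $(p'\omega w,L')$. The action $\tau$ keeps $L$, the action $\acq(l)$ requires $l\notin L$ and adds $l$, and $\rel(l)$ requires $l\in L$ and removes $l$. The pair formed by the rule and $L$ is a \emph{move}. A \emph{local run} is a finite or infinite sequence of such steps, with no regard to other threads. We often identify it with its word of moves.

A rule of the second form also creates an \emph{instance} that starts in $(p''\omega'',\emptyset)$. As in \cite{ST16}, these finitely many configurations are called DCLICs (dynamically created local initial configurations). A \emph{global run} from $c_0$ starts with one \emph{initial instance} in the local configuration $c_0$. It is a finite or infinite sequence of steps of existing instances, along which the lock sets of different instances are always disjoint. Its \emph{execution tree} has a node for each position of each instance's local run. The right child of a node is the next position of the same instance. If that step creates an instance, the left child is the first position of the new instance.

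We call $(\MM,c_0)$ \emph{finite-state} if there are no pushes or pops and the stacks of $c_0$ and of all DCLICs have length one.

\subsection{Relay-Free Recursion}
Consider a local run, and let $L_r$ be its lock set at position $r$. For $s<t$, the \emph{kept set} of the interval $[s,t]$ is $K[s,t]=\bigcap_{s\le r\le t}L_r$. The interval is
\begin{itemize}
\item \emph{closed} if $L_s=L_t=K[s,t]$;
\item a \emph{relay} if $L_r\neq K[s,t]$ for all $r\in[s,t]$;
\item a \emph{call} if its first step is a push and $t$ is the first position after $s$ with the same stack height as $s$.
\end{itemize}
Thus a call always returns. Two calls are either nested or have no step in common. The \emph{inner} positions of $[s,t]$ are those other than $s$ and $t$.

\begin{definition}
A \emph{recursion cycle} is a pair of calls $[s,t]$ and $[s',t']$, with $s<s'<t'<t$, such that the heads at $s$ and $s'$ are equal and the heads at $t$ and $t'$ are equal. Its \emph{descent} is $[s,s']$ and its \emph{ascent} is $[t',t]$.

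A local configuration $c$ is \emph{relay-free} if, in local runs from $c$, no descent or ascent of a recursion cycle is a relay. An L-DPN is \emph{relay-free} if all its DCLICs are.
\end{definition}

\noindent{\bf Known disciplines.}
A \emph{critical section} is an acquisition together with the matching release. Critical sections with acquisitions at steps $a_1,\dots,a_m$ and releases at steps $r_1,\dots,r_m$ form a \emph{lock chain} of length $m$ if $a_i<a_{i+1}<r_i<r_{i+1}$ and $r_i<a_{i+2}$ wherever these are defined \cite{Kah09}. With nested locks, no chain has length more than one. A configuration is \emph{contextual} if every call in a local run from it is closed \cite{BCMV13}.

\begin{proposition}
\label{prop:classes}
A local configuration $c$ is relay-free in each of the following cases:
(a) the lock chains in local runs from $c$ have bounded length, as for nested locks;
(b) $c$ is contextual;
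(c) the stack height in local runs from $c$ is bounded.
Moreover, it is decidable whether $c$ is relay-free.
\end{proposition}
\begin{proof}
Repeating both the descent and the ascent of a recursion cycle $N$ times gives again a local run from $c$. So in case (c) there is no recursion cycle. In case (b), the four ends of the two calls have the same lock set, which is held throughout the outer call. So the descent and the ascent are closed, and closed intervals are not relays.

For (a), suppose that a descent or ascent $v$ is a relay with kept set $K$, and consider a local run with the factor $v^N$. Of two consecutive lock sets, one contains the other. Hence for each step of $v^N$, some lock outside $K$ is held both before and after it. No such lock is held throughout a copy of $v$. So each step of the $N-2$ middle copies lies strictly inside a critical section of a lock outside $K$, and each such section covers steps of at most two copies. Take a minimal family of these sections that covers all steps of the middle copies. Ordered by acquisition, it is a lock chain, and its length is at least $(N-2)/2$. As $N$ is arbitrary, this contradicts (a).

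Finally, a pushdown system can simulate a local run, guess two nested calls, and mark them on the stack to recognize their ends. In its control it records the four heads and the lock sets seen in the descent and in the ascent. Finding a violation is thus a pushdown reachability problem. \qed
\end{proof}

\subsection{The Model-Checking Problem}
A valuation $\lambda$ assigns a set of local configurations to each proposition. It is \emph{simple} if membership depends only on the control location and the lock set. It is \emph{regular} if, for each proposition, control location and lock set, the corresponding stacks are given by a finite automaton. We label each node of an execution tree by the propositions that hold there and by the rule applied there, if any.

The \emph{model-checking problem} takes $\MM$, $c_0$, a regular valuation and a parity tree automaton $\AAA$. It asks whether $\AAA$ accepts the execution tree of some global run from $c_0$.

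The \emph{single-indexed LTL} problem of \cite{ST16} takes a formula $f=\bigwedge_{i=1}^n f_i$ instead. It asks for a global run in which every instance of every $\PP_i$ has an infinite local run that satisfies $f_i$. This is a special case. The tree automaton runs a B\"uchi automaton for $f_i$ along each instance of $\PP_i$ and accepts no leaf. Accepting states have priority $2$, as do initial states, which we may assume have no incoming transitions. All other states have priority $1$.

Since tree automata are closed under Boolean operations, one can also ask whether all runs, or all fair runs, satisfy $f$. Indeed, a run is strongly process-fair iff every rule applicable at a leaf of its tree acquires a lock that some instance holds from some point on \cite[Prop.~3]{MMW23}. With propositions for the heads, this is a monadic second-order property.

\subsection{A Motivating Example}
\begin{figure}[t]
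\begin{verbatim}
  main()   { while (true) spawn worker(); }
  worker() { while (true) { visit(); ap: skip; } }
  find()   { if (*) find(); else acq(r0); }
  visit()  { find();
             while (*) { acq(r1); rel(r0); acq(r2);
                         rel(r1); acq(r0); rel(r2); }
             rel(r0);
             if (*) { visit(); visit(); } }
\end{verbatim}
\caption{Recursive workers that scan a shared circular buffer.}
\label{fig:ex}
\end{figure}
In Figure~\ref{fig:ex}, unboundedly many workers share a circular buffer whose three segments have their own locks. A worker searches recursively, locks the first segment, and goes round the buffer hand over hand. The formula $\G\F\,ap$ for workers asks whether all of them can make progress forever.

The loop in \texttt{visit} is not nested and produces chains of any length. The procedure \texttt{find} is not contextual, as it returns with a new lock. Yet the program is relay-free. Calls of \texttt{visit} start and end with no lock held. In a recursion cycle of \texttt{find}, the lock set is constant along the descent and along the ascent.

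\subsection{Pushdown Systems and Vector Addition Systems}
A vector addition system with states (VASS) is a finite automaton whose transitions may increment or decrement one of $d$ counters. The counters start at zero and must stay nonnegative. A pushdown VASS (PVASS) also has a stack. \emph{Coverability} asks whether a given control state can be reached. \emph{Reachability} asks whether it can be reached with zero counters and an empty stack.

\begin{theorem}[\cite{BEM97}]
\label{thm:pds}
In a pushdown system, the heads reachable from a given configuration are computable. Given finitely many sets of rules, the configurations that have a run using each set infinitely often form an effectively regular set.
\end{theorem}

\begin{theorem}[\cite{Rac78,RY86,Lip76}]
\label{thm:vass}
Coverability in a VASS $V$ with $d$ counters is decidable in space $2^{O(d\log d)}\cdot|V|^{O(1)}$. The problem is EXPSPACE-hard.
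\end{theorem}

\begin{theorem}[\cite{GKM25}]
\label{thm:pvass}
Reachability in PVASS is decidable.
\end{theorem}

A \emph{transducer-defined Petri net} has as places the words in $\Sigma^\ell$. A transition takes a token from one place to one place, from one to two, or from two to one. The three kinds of transitions are given by finite automata that read pairs or triples of words letter by letter.

\begin{theorem}[\cite{BMTZ20}]
\label{thm:tdpn}
Given a transducer-defined Petri net and two places $w_0,w_f$, it is 2EXPSPACE-hard to decide whether $w_f$ can be marked, starting from a single token on $w_0$.
\end{theorem}

We also use two standard facts. Parity games on finite graphs have positional strategies that win on the whole winning region \cite{EJ91}. Well-quasi-orders (wqos) are preserved by finite unions, by finite products, and by passing to finite sequences ordered by embedding \cite{Hig52}.

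\section{Model-Checking for Relay-Free L-DPNs}
\label{sec:mc}
We first absorb the specification into the network. We then make the created instances finite-state (Sections~\ref{sec:outline} and~\ref{sec:trunc}), describe their infinite behaviour by a finite object (Section~\ref{sec:plans}), and reduce what remains to a question on counters.

\subsection{From L-DPN to B\"uchi L-DPN}
A \emph{B\"uchi L-DPN} is given by a finite set of moves, so a rule may be available for some lock sets only. Some moves are \emph{accepting}, and each DCLIC $c$ has a priority $\Omega(c)$. A global run is \emph{accepting} if
\begin{itemize}
\item[(A1)] every instance makes infinitely many accepting moves, and
\item[(A2)] in every infinite sequence of instances, each created by the previous one, the priorities of their DCLICs form an even sequence.
\end{itemize}

Given $\MM$, $c_0$, $\lambda$ and $\AAA$, we build a B\"uchi L-DPN $\NN$. Put a new bottom symbol under every initial stack. Following \cite{EKS03}, tag each stack symbol with the set of states from which the automata of $\lambda$ accept the word below it. The head then determines which propositions hold. Simple valuations need no tags.

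The control location of an instance is extended by the state of $\AAA$ at the current node, the largest priority $\pi$ of the states that the instance has had so far, and a mode. A move applies a rule of $\MM$ together with a transition of $\AAA$ for the current label. The mode is undefined at first and may be set once, to an even priority $e$. From then on, states of priority above $e$ are forbidden, and moves from states of priority $e$ are accepting. A created instance starts with the state that the transition gives to the left child. Its control location also records the current value $\pi$ of its parent, and this is the priority of its DCLIC. Finally, whenever $\AAA$ could accept the current node as a leaf, the instance may make a $\tau$-move to a sink location with an accepting $\tau$-loop. Let $c_0'$ be the configuration that corresponds to $c_0$ and the initial state of $\AAA$.

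\begin{lemma}
\label{lem:product}
$\AAA$ accepts the tree of some global run of $\MM$ from $c_0$ iff $\NN$ has an accepting run from $c_0'$. If $c_0$ or a DCLIC of $\MM$ is relay-free (resp.\ contextual), so are the corresponding configurations of $\NN$.
\end{lemma}
\begin{proof}
Sink moves do not affect locks, so they can be erased from a global run, or interleaved into it for all instances that stop. Apart from them, a run of $\NN$ is a run of $\MM$ whose tree is labelled by states of $\AAA$. Condition (A1) can be met iff all leaves are accepted and all branches that eventually stay in one instance are even. Any other infinite branch is a concatenation of finite prefixes of local runs, each ending with a creation. The largest priority on such a prefix is the priority of the next DCLIC. So (A2) says that these branches are even.

A local run of $\NN$, without its final sink moves, projects step by step to a local run of $\MM$. The projection preserves lock sets, calls and equality of heads. This gives the second claim. \qed
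\end{proof}

For the rest of this section we work with $\NN$. We write $P$, $\Gamma$ and $c_0$ for its control locations, stack alphabet and initial configuration.

\subsection{Outlines of Calls}
\label{sec:outline}
An instance that skips a closed part of its run never holds more locks than it did before, so it cannot obstruct other instances. We want to shorten calls in this way. Under contextual locking one can delete the descent and the ascent of a recursion cycle. In general these are not closed, and we need an order on words.

A \emph{lock alphabet} is a finite alphabet in which each letter $a$ has a source lock set, a target lock set, and a kept set $K(a)$ contained in both. The moves form a lock alphabet, with $K(a)$ the intersection of source and target. A word is \emph{consistent} if the target of each letter is the source of the next. Each position of a nonempty consistent word $y$ then has a lock set. Let $K(y)$ be the intersection of the kept sets of its letters. We call $y$ \emph{closed} if its first and last positions have lock set $K(y)$. For words of moves, this agrees with the earlier definitions.

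Write $u\sqsubseteq v$ if $u$ is obtained from $v$ by deleting pairwise disjoint closed factors. This relation is compatible with concatenation. It is transitive on consistent words, because inserting closed words consistently into a closed word gives a closed word.

It is not a wqo in general, so we restrict the words. For $D\geq1$, a consistent word is a \emph{$D$-word} if every factor $y_1\cdots y_D$, in which all $y_i$ are nonempty and have the same kept set $K$, has a position with lock set $K$.

\begin{lemma}
\label{lem:wqo}
For every lock alphabet and every $D$, the relation $\sqsubseteq$ is a wqo on $D$-words.
\end{lemma}
\begin{proof}
Factors of $D$-words are $D$-words. Let $W_K$ be the set of nonempty $D$-words with kept set $K$. We show that $W_K$ is a wqo by downward induction on $K$. By hypothesis, $U=\{\varepsilon\}\cup\bigcup_{K'\supsetneq K}W_{K'}$ is a wqo.

Let $V$ consist of the words in $U\cup W_K$ that have no inner position with lock set $K$. From a word of $V$, repeatedly split off the shortest prefix with kept set $K$. This gives a factorization
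\[
(y_1a_1)\cdots(y_ra_r)\,y_{r+1}
\]
with $y_i\in U$, letters $a_i$, and $K(y_ia_i)=K$. We have $r\le D+1$, since otherwise the pieces numbered $2,\dots,D+1$ would contain an inner position with lock set $K$. By closure under finite unions and products, $V$ is a wqo.

Now cut a word of $W_K$ at all positions with lock set $K$. It takes the form $y\,z_1\cdots z_r\,y'$ with $r\geq0$, where all factors are in $V$ and all $z_i$ are closed. By Higman's lemma, the triples $(y,(z_1,\dots,z_r),y')$ form a wqo. If one triple is below another, the two words are related by $\sqsubseteq$, because the $z_i$ missed by the embedding can be deleted. \qed
\end{proof}

Calls need not be $D$-words for any fixed $D$, as the loop in Figure~\ref{fig:ex} shows. We hide such loops inside single letters, while keeping the depth of the call visible.

A \emph{level word} is a nonempty word of moves that leads from a configuration with a one-symbol stack to another such configuration. Its \emph{type} consists of its first head, its last head, and a bit telling whether it contains an accepting move. Its \emph{height} is the largest number of nested calls in it. Every call is a level word. A level word can be executed on top of any stack. Hence, in a local run, it can be replaced by any level word of the same type.

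Fix a call $u$, and a position $z$ of $u$ where the stack is highest. Let $C$ be a call in $u$, possibly $u$ itself. The \emph{marks} of $C$ are:
\begin{itemize}
\item for each lock set that occurs in $C$, the first and the last position of $C$ with this lock set;
\item the position $z$, if it lies in $C$.
\end{itemize}
There are at most $m=2^{k+1}+1$ marks. The \emph{children} of $C$ are the maximal calls properly contained in $C$. A mark of $C$ that lies in a child is also a mark of that child.

We declare $u$ \emph{open}. A child of an open call $C$ is open if one of its inner positions is a mark of $C$. So an open call has at most $m$ open children. The \emph{cuts} of $u$ are the positions $s$, $s+1$, $t-1$, $t$ and the marks of all open calls $[s,t]$. We have:
\begin{equation}
\label{eq:open}
\text{every call in $u$ that has a cut as an inner position is open.}
\end{equation}
Indeed, let the cut come from the open call $C$ and be inner to $C'$. The two calls share a step, so they are nested. If $C'$ contains $C$, it is open. Otherwise the cut is a mark of $C$, and it opens all calls from $C$ down to $C'$.

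The cuts divide $u$ into pieces. The push and the pop of an open call are pieces by themselves. A push or pop in any other piece belongs to a call that is not open, and by (\ref{eq:open}) this call lies within the piece. So every other piece is a level word.

\begin{definition}
The \emph{outline} $\out(u)$ is obtained from $u$ by keeping the pushes and pops of open calls, and replacing each other piece by one letter that records its type and its kept set.
\end{definition}

Outlines are consistent words over a lock alphabet that depends only on $\NN$. The positions of $\out(u)$ are the cuts of $u$, and corresponding factors of $\out(u)$ and $u$ have the same kept set. All calls with $z$ as an inner position are open, so the length of $\out(u)$ is at least the height of $u$.

\begin{lemma}
\label{lem:outline}
There is a $D$ such that $\out(u)$ is a $D$-word for every call $u$ in a local run from a relay-free configuration.
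\end{lemma}
\begin{proof}
Let $T$ be the number of pairs of heads, $b=3m+2$, and $D=(b+m)^{4T+3}+1$. Let $x_0<\dots<x_D$ be cuts with $K[x_{i-1},x_i]=K$ for all $i$. We must find a cut in $[x_0,x_D]$ with lock set $K$.

Let $N(C)$ be the number of $x_i$ that are inner to the call $C$. Suppose that $C=[s,t]$ is open. An inner cut of $C$ that is not inner to a child is $s+1$, $t-1$, a mark of $C$, or an end of an open child. There are at most $b$ of these. By (\ref{eq:open}), the other inner cuts are inner to open children. So if $N(C)>b$, then $C$ has an open child $C'$ with $N(C')\ge1$ and
\[
N(C)\le b+mN(C')\le(b+m)N(C').
\]
Start from $u$, where $N(u)\ge D-1$, and pass to such a child until $N\le b$. By the choice of $D$, the value of $N$ strictly decreases at least $4T+2$ times. When it decreases from $[s,t]$ to $[s',t']$, some $x_i$ lies in $(s,s']$ or in $[t',t)$. One of these two cases occurs at least $2T+1$ times.

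Suppose it is the first. We obtain nested open calls $C_1\supset\dots\supset C_{2T+1}$, starting at $s_1<\dots<s_{2T+1}$, such that $x_0\le s_1$, $s_{2T+1}<x_D$, and every interval $(s_j,s_{j+1}]$ contains some $x_i$. Two of the $T+1$ calls $C_1,C_3,\dots,C_{2T+1}$ have the same pair of heads, so they form a recursion cycle. Its descent lies in $[x_0,x_D]$ and contains some $[x_{i-1},x_i]$. Hence its kept set is $K$. As the descent is not a relay, it has a position with lock set $K$. The first position of the outer call with lock set $K$ therefore lies in the descent. It is a mark of an open call, hence a cut.

The second case is symmetric, using the ascent and the last position with lock set~$K$. \qed
\end{proof}

\subsection{From Recursive to Finite-State Instances}
\label{sec:trunc}
A number $h$ is a \emph{cut-off} for $c$ if, for every call $u$ in a local run from $c$, there is a level word $u'\sqsubseteq u$ of the same type and of height at most $h$.

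\begin{lemma}
\label{lem:cutoff}
Every relay-free configuration $c$ has a cut-off, and one can be computed. If $c$ is contextual, then $2(k+1)|P|^2|\Gamma|^2$ is a cut-off.
\end{lemma}
\begin{proof}
We consider only calls that occur in local runs from $c$. A call $u$ is \emph{minimal} if no shorter level word $u'\sqsubseteq u$ has the same type. Given any call $u$, take a shortest level word $u'\sqsubseteq u$ of its type. The calls in $u'$ occur in a local run from $c$, since $u'$ can replace $u$. They are minimal, since otherwise $u'$ could be shortened. So any bound on the height of minimal calls is a cut-off.

\emph{Existence.} Suppose that there is no such bound. Then there are minimal calls $u_1,u_2,\dots$ of one type whose outlines have strictly increasing lengths. By Lemmas~\ref{lem:wqo} and~\ref{lem:outline}, $\out(u_i)\sqsubseteq \out(u_j)$ for some $i<j$. The closed factors deleted from $\out(u_j)$ stand for closed factors of $u_j$. Deleting these from $u_j$ gives a shorter word $u'\sqsubseteq u_j$. The remaining pieces of $u_j$ match the letters of $\out(u_i)$. So $u'$ is also obtained from $u_i$, by replacing level words by level words of the same type. Hence $u'$ is a level word with the type of $u_i$, which is the type of $u_j$. This contradicts the minimality of $u_j$.

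\emph{Computation.} For $h=0,1,\dots$, test whether every call of height exactly $h+1$ is above a level word of the same type and of height at most $h$. Every cut-off passes this test. Conversely, let $h$ pass it. A level word of height above $h$ contains a call of height $h+1$, and the test replaces this call by a strictly shorter word. Iterating shows that $h$ is a cut-off.

The test is effective. The calls that occur from $c$ are those whose first head is reachable from $c$ (Theorem~\ref{thm:pds}). The calls, and the level words, of a given type and height form effectively regular languages. Closed words form a regular language, so inserting them preserves regularity. The test is therefore a finite set of inclusions between regular languages.

\emph{Contextual locking.} Along nested calls the entry lock sets can only grow, and each call exits with its entry lock set. So at most $2(k+1)|P|^2|\Gamma|^2$ types occur among them. A call of greater height contains a recursion cycle whose two calls have the same type. Its descent and ascent are closed and can be deleted, so the call is not minimal. \qed
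\end{proof}

Let $h$ be a cut-off for all DCLICs. Let $\ell$ bound the stack lengths of $c_0$ and of the DCLICs, and put $B=h+\ell$. A \emph{truncated} instance discards, after each step, all but the top $B$ symbols of its stack. It has finitely many configurations.

\begin{lemma}
\label{lem:trunc}
$\NN$ has an accepting run from $c_0$ iff it has one when all created instances are truncated. If $h$ is also a cut-off for $c_0$, the initial instance can be truncated as well.
\end{lemma}
\begin{proof}
A truncated stack is a prefix of the full stack, so a truncated run gives a run with the same moves.

Conversely, take an accepting run. In the local run of each instance to be truncated, replace every maximal call $u$ by a level word $u'\sqsubseteq u$ of the same type and of height at most $h$. Every call lies in a maximal one, since only finitely many calls start before it. The result is a local run with infinitely many accepting moves. Pushes outside the replaced words remain unmatched, so all its calls have height at most $h$.

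A truncated instance can execute this local run. Otherwise a discarded symbol would reach the top of the stack. Then the stack height would be $H$ at some position $t$, and $H-B\geq1$ later. At least $B-(\ell-1)=h+1$ of the numbers $j$ with $H-B\le j<H$ satisfy $j\ge\ell$. For each of them, the last position before $t$ and the first position after $t$ with stack height $j$ delimit a call. This gives $h+1$ nested calls, a contradiction.

It remains to schedule the new local runs. Each is a subsequence of the old one, and we execute every retained move at its original time. An instance whose creating move was deleted is removed, together with its descendants. Consider a remaining instance at any time. If its old run is inside a deleted closed factor, it now holds the kept set of this factor. Otherwise it holds the same locks as before. So the lock sets remain disjoint, and we have a global run that satisfies (A1). The remaining instances keep their parents and their DCLICs, so (A2) holds too. \qed
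\end{proof}

\subsection{Plans}
\label{sec:plans}
From now on, created instances are truncated. Let $Q$ be the finite set of truncated configurations. We call them \emph{idle} if their lock set is empty and \emph{busy} otherwise. Let $Q_0$ be the set of idle ones. At any time at most $k$ created instances are busy, and their configurations are distinct. So a state of the network is a triple $(c,A,\mu)$. Here $c$ is the configuration of the initial instance, $A\subseteq Q$ lists the busy created instances, and $\mu\in\mathbb{N}^{Q_0}$ counts the idle ones.

An \emph{excursion} is a nonempty finite run of a truncated instance from an idle $q$ to an idle $q'$ whose inner configurations are busy. Its \emph{profile} is $(q,q',\beta,S)$, where the bit $\beta$ tells whether it has an accepting move, and $S$ is the set of DCLICs that it creates. The \emph{edges} of this profile are $q\to q'$, with priority $1+\beta$, and a \emph{creation edge} $q\to q''$, with priority $\Omega(q'')+2$, for each $q''\in S$.

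A path of such edges with finitely many creation edges is even iff it takes infinitely many edges $q\to q'$ with $\beta=1$. A path with infinitely many creation edges is even iff the priorities of the DCLICs that they enter form an even sequence. These two cases mirror (A1) and (A2).

\begin{definition}
A \emph{plan} $(I,\sigma)$ consists of a set $I\subseteq Q_0$ and, for each $q\in I$, a profile $\sigma(q)$ that starts in $q$. All edges of these profiles must lead into $I$, and every infinite path of such edges must be even.
\end{definition}

To check that a plan can be scheduled, we use the \emph{open system}, whose states are the pairs $(c,A)$. The members of $A$ are called \emph{guests}. In a step, either the initial instance moves, or a guest moves, or a new guest enters in an arbitrary idle configuration and moves at once. A guest leaves as soon as it is idle again. Lock sets must remain disjoint, and created instances are ignored. A run of the open system is \emph{good} for $(I,\sigma)$ if
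\begin{itemize}
\item[(G1)] the initial instance, and every guest that never leaves, make infinitely many accepting moves;
\item[(G2)] for each $q\in I$, infinitely many guests make an excursion with profile $\sigma(q)$;
\item[(G3)] all DCLICs created, and all configurations in which guests leave, are in $I$.
\end{itemize}

\begin{lemma}
\label{lem:plan}
A state of the network has an accepting run iff, for some plan $(I,\sigma)$, it can reach a state $(c,A,\mu)$ such that $\mu$ is zero outside $I$ and $(c,A)$ has a run that is good for $(I,\sigma)$.
\end{lemma}
\begin{proof}
Take an accepting run. Let $E$ be the set of profiles shared by infinitely many of its excursions. Only finitely many excursions have another profile, and at most $k$ created instances stay busy forever from some point on. So there is a time $t_0$ after which every step of an idle created instance begins an excursion with profile in $E$.

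Consider the following parity game on $Q_0$. At $q$, the first player chooses a profile in $E$ that starts in $q$, and loses if there is none. The second player chooses one of its edges. The first player wins the even plays. Let $I$ be her winning region and $\sigma$ a positional winning strategy. Then $(I,\sigma)$ is a plan.

If a created instance is idle in $q$ at some time $t\ge t_0$, then $q\in I$. Indeed, the first player can track this instance and always choose the profile of its next excursion. When her opponent takes a creation edge, she goes on with an instance that this excursion creates in the chosen DCLIC. By (A1) and (A2) she wins.

Let $(c,A,\mu)$ be the state at time $t_0$. By the previous paragraph, $\mu$ is zero outside $I$. The rest of the run is a run of the open system, with a new guest for each excursion. It satisfies (G1) by (A1), (G2) because $\sigma$ takes values in $E$, and (G3) again by the previous paragraph.

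Conversely, take a plan, a reachable state $(c,A,\mu)$ and a good run as in the statement. We continue from $(c,A,\mu)$ by following the good run. For each $q\in I$, we keep a first-in first-out queue of the created instances that are idle in $q$. Steps of the initial instance, and of the guests in $A$ until they leave, are executed as they are. Suppose that a new guest enters in $q$. If $q\in I$, the guest is going to complete an excursion with profile $\sigma(q)$, and the queue of $q$ is not empty, then the first instance in that queue executes the steps of this guest. Otherwise all steps of the guest are omitted. An instance that is created or becomes idle joins its queue, which exists by (G3).

Omitting a guest only frees locks, so this is a global run. By (G2), every instance in a queue is eventually served. Hence an instance that ever joins a queue makes infinitely many excursions, all according to $\sigma$. They trace a path of the plan without creation edges, so the instance satisfies (A1). All other instances satisfy (A1) by (G1). In an infinite sequence of instances, each created by the previous one, all but finitely many follow $\sigma$ from their creation on. They trace a path of the plan with infinitely many creation edges, which gives (A2). \qed
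\end{proof}

\subsection{From L-DPN to VASS}
Let $d=|Q_0|$, so that $|Q|=2^kd$. Fix a plan, and let $W$ be the set of pairs $(c,A)$ that have a good run for it.

The open system is a pushdown system whose stack is that of the initial instance. Give its control $k$ slots. A busy guest occupies one slot until it leaves. The slot stores its configuration and, if it entered during the run, the data of its profile so far. Condition (G3) removes some transitions. Conditions (G1) and (G2) ask that certain sets of transitions be used infinitely often. For the guests in (G1) we take, for each slot, the transitions after which the slot is empty together with the accepting moves of its occupant. By Theorem~\ref{thm:pds}, $W$ is effectively regular.

The network itself is a PVASS with $d$ counters. Its stack is that of $c$, its counters hold $\mu$, and its control holds $A$ and the rest of $c$. A step first decrements a counter if an idle created instance moves. It then increments counters for the instances that are created or become idle. We add a final phase, which pops the stack to check that $(c,A)\in W$ and freely decrements the counters in $I$. The condition of Lemma~\ref{lem:plan} for $(c_0,\emptyset,0)$ and our plan is then a PVASS reachability question.

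There are finitely many plans, and they can be listed. Lemmas~\ref{lem:product}, \ref{lem:cutoff}, \ref{lem:trunc} and~\ref{lem:plan}, with Theorem~\ref{thm:pvass} and Proposition~\ref{prop:classes}, now give our main result.

\begin{theorem}
\label{thm:main}
Given a relay-free L-DPN, an arbitrary initial local configuration, a regular valuation and a parity tree automaton, the model-checking problem is decidable. In particular, single-indexed LTL model-checking with regular valuations is decidable if, for each DCLIC, the local runs from it have bounded lock chains, or follow contextual locking, or have bounded stack height.
\end{theorem}

Suppose now that $c_0$ is relay-free as well. Then Theorem~\ref{thm:pvass} is not needed. We truncate the initial instance, so that the open system is finite and the network is a VASS. Moreover, we may start from $(c_0,\emptyset,\mu_0)$ for an arbitrary $\mu_0$: erasing the additional instances and their descendants from an accepting run leaves an accepting run.

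So consider the VASS that freely increments the counters in $I$, jumps to some $(c,A)\in W$, and then runs the network backwards. By Lemma~\ref{lem:plan}, $c_0$ has an accepting run iff, for some plan, this VASS can reach the control state $(c_0,\emptyset)$. This is a coverability question. The number of plans, and the sizes of the open system and of the VASS, are at most $2^{(d+k)^{O(1)}}$. By Theorem~\ref{thm:vass}, once $\NN$ and $B$ are known, space $2^{(d+k)^{O(1)}}$ suffices.

\begin{theorem}
\label{thm:upper}
Single-indexed LTL model-checking with regular valuations is
\begin{enumerate}
\item in 2EXPSPACE if $(\MM,c_0)$ is finite-state;
\item in 3EXPSPACE if $c_0$ and all DCLICs are contextual.
\end{enumerate}
For simple valuations and formulas $f_i$ of bounded size, it is in EXPSPACE and in 2EXPSPACE, respectively.
\end{theorem}
\begin{proof}
$\NN$ can be built in exponential time. Its sets $P$ and $\Gamma$ have at most exponential size, and polynomial size for simple valuations and bounded $f_i$. We have $d\le|P|(|\Gamma|+1)^B$. In the finite-state case, $h=0$ and $B=2$. In the contextual case, $B$ is polynomial in $|P|$, $|\Gamma|$, $k$ and $\ell$ by Lemma~\ref{lem:cutoff}. The space bound above gives all four claims. \qed
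\end{proof}

\section{Lower Bounds}
\label{sec:lower}
We now show that counters cannot be avoided. We use six locks $r_0,r_1,r_2,d_0,d_1,g$. The first three form a ring, with indices modulo $3$, on which two instances move in lock-step as in \cite{KIG05} and \cite[Example~2.3]{BCMV13}. Let
\[
\turn_i=\acq(r_{i+1});\,\rel(r_i);\,\acq(r_{i+2});\,\rel(r_{i+1});\,\acq(r_i);\,\rel(r_{i+2}).
\]

The initial instance is the \emph{sender}. Before creating any instance, it acquires $r_0$, $d_0$ and $d_1$. It \emph{sends} a bit $b$ by executing $\rel(d_b);\acq(d_b);\turn_0$. The time between the first two of these steps is the \emph{window} of this bit. The sender performs no other lock actions. A created instance \emph{receives} a word $b_0\cdots b_m$, $m\geq1$, by executing
\[
\acq(g);\,\acq(r_1);\,R_{b_0};\,\turn_1;\,R_{b_1};\,\dots;\,\turn_1;\,R_{b_m};\,\rel(r_1);\,\rel(g),
\]
where $R_b=\acq(d_b);\rel(d_b)$. Both may insert $\tau$-steps anywhere.

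For positive integers $j_1,\dots,j_r$, define the \emph{block}
\[
\blk{j_1\cdots j_r}=11\,0^{j_1}1\,0^{j_2}1\cdots1\,0^{j_r}\,11 .
\]
In a concatenation of blocks, the factor $110$ occurs only at the start of a block. So every occurrence of a block as a factor is one of the concatenated blocks.

\begin{lemma}
\label{lem:channel}
Suppose that the sender sends a finite sequence of blocks, and that created instances use locks only to receive blocks. Then every completed reception of a block uses the windows of one sent copy of this block, and different receptions use different copies. Conversely, an instance can receive a block while it is being sent, if all other created instances are idle.
\end{lemma}
\begin{proof}
A receiver can execute $R_b$ only in the window of a bit $b$. Let $x$ count the acquisitions that the sender has made in its turns. During a reception, let $y$ be one plus the number of acquisitions made in the turns of this reception. The sender holds $r_x$. From its first read to its last, the receiver holds $r_y$. In this period $y-x$ changes by at most one per step and is never divisible by $3$. So it stays in $\{3j+1,3j+2\}$ for a fixed integer $j$.

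If $b_i$ is read in window number $w$, counted from $0$, then $y=3i+1$ and $x=3w$. Hence $i-w=j$. The bits are thus read in consecutive windows, which must be those of a sent copy of the block. Two receptions of the same copy would overlap in time, and the lock $g$ excludes this.

For the converse, the receiver takes $g$ and $r_1$ just before the first window and reads one bit in each window. Between two windows, the receiver and the sender alternately advance by one lock on the ring, the receiver first. After the last window, the receiver releases its locks and the sender turns alone. \qed
\end{proof}

A word over letters $+_j$ and $-_j$ is \emph{safe} if, for each $j$, no prefix has more letters $-_j$ than $+_j$. Equivalently, in its mirror image, the occurrences of each $-_j$ can be mapped injectively to later occurrences of $+_j$. Coverability for a VASS (resp.\ PVASS) asks whether a given finite (resp.\ pushdown) automaton accepts a safe word. We let the sender generate the mirror image.

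\begin{theorem}
\label{thm:lower}
The following hold for single-indexed LTL model-checking, already with six locks and simple valuations.
\begin{enumerate}
\item For finite-state $(\MM,c_0)$, it is EXPSPACE-hard when every $f_i$ is $\F\,\done$.
\item For finite-state $(\MM,c_0)$ and arbitrary formulas, it is 2EXPSPACE-hard.
\item For a recursive initial instance and finite-state created instances, PVASS coverability reduces to it in polynomial time.
\end{enumerate}
Hence the finite-state bounds of Theorem~\ref{thm:upper} are tight. Items 1 and 2 apply in particular to contextual locking.
\end{theorem}
\begin{proof}
Every instance that finishes its task enters a location with a $\tau$-loop, and $\done$ holds exactly in these locations.

\emph{Items 1 and 3.} The sender simulates an automaton for the mirror language and finishes when this automaton accepts. For $+_j$, it sends $\blk{j}$. For $-_j$, it creates an instance whose task is to receive $\blk{j}$. By Lemma~\ref{lem:channel}, all instances can finish iff the sender can generate a word in which the letters $-_j$ map injectively to later letters $+_j$. This means that the given automaton accepts a safe word. Item 1 follows by Theorem~\ref{thm:vass}.

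\emph{Item 2.} We reduce from Theorem~\ref{thm:tdpn}, with $\Sigma=\{1,\dots,s\}$. Write a transition as the letters $-_w$ for its input places, followed by the letters $+_w$ for its output places. Then $w_f$ can be marked iff some word $+_{w_0}\,t_1\cdots t_r\,-_{w_f}$, with transitions $t_i$, is safe. The sender generates the mirror image of such a word. For $-_w$, it creates an instance and then sends $\blk{1w}$. For $+_w$, it sends $\blk{2w}$. The task of each created instance is to receive $\blk{1w}$ and then $\blk{2w}$, for some $w\in\Sigma^\ell$ of its choice.

Suppose that all instances finish. There are as many blocks $\blk{1w}$ as created instances. By Lemma~\ref{lem:channel}, each of these blocks is therefore received by exactly one instance. This instance then receives a later block $\blk{2w}$, which no other instance receives. This is the required injection. Conversely, given the injection, each instance receives the block sent just after its creation and then the block assigned to it.

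It remains to do this with polynomially many control locations. The formulas take over the storage of places. A created instance guesses the letters of its two words independently, while it receives them. Propositions $u_{i,a}$ and $v_{i,a}$ mark the locations where it chooses $a$ as the $i$-th letter of the first and of the second word. Its formula is
\[
\F\,\done\wedge\bigwedge_{i,a}(\F u_{i,a}\leftrightarrow\F v_{i,a}).
\]
For each transition, the sender first guesses an accepting path of length $\ell$ in one of the three automata. A proposition $x_{j,i,a}$ shows that the $i$-th letter of the $j$-th word on this path is $a$. The sender then sends the two or three blocks, guessing their letters anew, and $y_{j,i,a}$ marks these new choices. Its formula is
\[
\F\,\done\wedge\bigwedge_{j,i,a}\G\Big(x_{j,i,a}\to\big(\neg\textstyle\bigvee_{a'}y_{j,i,a'}\big)\U y_{j,i,a}\Big).
\]
The network and the formulas have polynomial size. \qed
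\end{proof}

PVASS reachability reduces to PVASS coverability \cite{LST15}. So by item 3, Theorem~\ref{thm:main} in turn implies Theorem~\ref{thm:pvass}.

\begin{remark}
\label{rem:limits}
The same construction shows two limits of Theorem~\ref{thm:main}.

First, let the sender of item 1 read its word from its initial stack, down to an end marker. The stack $(-_1)^i(+_1)^j$, followed by the marker, satisfies the formula iff $i\le j$. So the set of satisfying initial configurations need not be regular, even when there is no push rule. The representation by finite automata in \cite{ST16} does not extend to our setting.

Second, let the sender send $\blk{w}$ for some $w$ in one context-free language, and let a single created instance receive $\blk{w'}$ for some $w'$ in another. Both can finish iff the two languages share a nonempty word. So one more unrestricted instance makes the problem undecidable, as is known from \cite{KIG05}.
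\end{remark}

\section{Related work}
\label{sec:rel}
{\bf DPNs and L-DPNs:} DPNs are due to Bouajjani, M\"uller-Olm and Touili \cite{BMT05}. Lammich, M\"uller-Olm and Wenner \cite{LMW09} introduced execution trees and solved reachability for nested locks. Song and Touili decided single-indexed LTL without locks \cite{ST13} and with nested locks \cite{ST16}, and Nguyen and Touili \cite{NT17} treated the logic CARET in the same settings. We take regular properties of infinite execution trees, and the treatment of fairness, from Mascle, Muscholl and Walukiewicz \cite{MMW23}. They prove EXPTIME-completeness for nested locks, so for that case their algorithm is much faster than ours. They also allow locks to be created, which we do not. Our theorem cannot be extended in that way: with lock creation, they show undecidability already for finite-state threads with non-nested locks.

\medskip\noindent
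{\bf Lock usages:} Kahlon, Ivan\v{c}i\'c and Gupta \cite{KIG05} showed that pairwise reachability is decidable for nested locks and undecidable in general. For systems without thread creation, Kahlon \cite{Kah09,Kah11} studied bounded lock chains, and Bonnet, Chadha, Madhusudan and Viswanathan \cite{BCMV13} studied contextual locking. The closest work on non-nested locks is that of Lammich, M\"uller-Olm, Seidl and Wenner \cite{LMSW13}. For DPNs with contextual locking, they show that control-point reachability is PSPACE-complete and that regular reachability is decidable, also with a form of joins. The idea of bounding the stack by cutting out repeated contextual calls, used in the last part of Lemma~\ref{lem:cutoff}, is theirs. Their results concern finite runs. Outlines let us remove recursion when descents and ascents cannot simply be cut out, and plans let us treat infinite runs with infinitely many threads.

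\medskip\noindent
{\bf Orders and counters:} The level-by-level use of Higman's lemma in Lemma~\ref{lem:wqo} resembles the priority embedding of Haase, Schmitz and Schnoebelen \cite{HSS14}. Counting identical finite-state threads in a VASS is classical \cite{GS92}.

Two complexity questions remain open. For contextual locking with recursion, our bounds are one exponential apart. For general relay-free L-DPNs, the cut-off is found by a search, and we prove no explicit bound on it.

\begin{thebibliography}{99}
\bibitem{BMTZ20} P.~Baumann, R.~Majumdar, R.~S. Thinniyam, and G.~Zetzsche. The complexity of bounded context switching with dynamic thread creation. In \emph{ICALP}, 2020.
\bibitem{BCMV13} R.~Bonnet, R.~Chadha, P.~Madhusudan, and M.~Viswanathan. Reachability under contextual locking. \emph{Log. Methods Comput. Sci.}, 9(3:21), 2013.
\bibitem{BEM97} A.~Bouajjani, J.~Esparza, and O.~Maler. Reachability analysis of pushdown automata: Application to model-checking. In \emph{CONCUR}, 1997.
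\bibitem{BMT05} A.~Bouajjani, M.~M\"uller-Olm, and T.~Touili. Regular symbolic analysis of dynamic networks of pushdown systems. In \emph{CONCUR}, 2005.
\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{EKS03} J.~Esparza, A.~Ku\v{c}era, and S.~Schwoon. Model checking LTL with regular valuations for pushdown systems. \emph{Inf. Comput.}, 186(2), 2003.
\bibitem{GS92} S.~M. German and A.~P. Sistla. Reasoning about systems with many processes. \emph{J. ACM}, 39(3), 1992.
\bibitem{GKM25} R.~Guttenberg, E.~Keskin, and R.~Meyer. PVASS reachability is decidable. arXiv:2504.05015.
\bibitem{HSS14} C.~Haase, S.~Schmitz, and Ph.~Schnoebelen. The power of priority channel systems. \emph{Log. Methods Comput. Sci.}, 10(4), 2014.
\bibitem{Hig52} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proc. London Math. Soc.} (3), 2, 1952.
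\bibitem{Kah09} V.~Kahlon. Boundedness vs.\ unboundedness of lock chains: Characterizing decidability of pairwise CFL-reachability for threads communicating via locks. In \emph{LICS}, 2009.
\bibitem{Kah11} V.~Kahlon. Reasoning about threads with bounded lock chains. In \emph{CONCUR}, 2011.
\bibitem{KIG05} V.~Kahlon, F.~Ivan\v{c}i\'c, and A.~Gupta. Reasoning about threads communicating via locks. In \emph{CAV}, 2005.
\bibitem{LMSW13} P.~Lammich, M.~M\"uller-Olm, H.~Seidl, and A.~Wenner. Contextual locking for dynamic pushdown networks. In \emph{SAS}, 2013.
\bibitem{LMW09} P.~Lammich, M.~M\"uller-Olm, and A.~Wenner. Predecessor sets of dynamic pushdown networks with tree-regular constraints. In \emph{CAV}, 2009.
\bibitem{LST15} J.~Leroux, G.~Sutre, and P.~Totzke. On the coverability problem for pushdown vector addition systems in one dimension. In \emph{ICALP}, 2015.
\bibitem{Lip76} R.~J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
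\bibitem{MMW23} C.~Mascle, A.~Muscholl, and I.~Walukiewicz. Model-checking parametric lock-sharing systems against regular constraints. In \emph{CONCUR}, 2023. arXiv:2307.04925.
\bibitem{NT17} H.-V. Nguyen and T.~Touili. CARET analysis of multithreaded programs. arXiv:1709.09006, 2017.
\bibitem{Rab69} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Trans. Amer. Math. Soc.}, 141, 1969.
\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theor. Comput. Sci.}, 6, 1978.
\bibitem{RY86} L.~E. Rosier and H.-C. Yen. A multiparameter analysis of the boundedness problem for vector addition systems. \emph{J. Comput. Syst. Sci.}, 32(1), 1986.
\bibitem{ST13} F.~Song and T.~Touili. Model checking dynamic pushdown networks. In \emph{APLAS}, 2013.
\bibitem{ST16} F.~Song and T.~Touili. LTL model-checking for dynamic pushdown networks communicating via locks. arXiv:1611.02528, 2016.
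\bibitem{VW86} M.~Y. Vardi and P.~Wolper. An automata-theoretic approach to automatic program verification. In \emph{LICS}, 1986.
\end{thebibliography}
\end{document}
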